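# Model-Based Reparameterization Policy Gradient Methods: Optimal Rates and the Price of Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based reparameterization (RP) policy gradient methods train a policy by differentiating rollouts of a learned model. Zhang, Liu, Wang and Zhao (2023) bounded the squared gradient norm after $T$ iterations by $O(T^{-1/2})$ plus terms in the accumulated bias. Their constants can be exponential in the unroll length, and they left the decay of the bias open. We give an RP method that uses one real episode per iteration and attains $O(G^2\log(2|\mathcal F|)/T+G^2\rho^2)$. Here $\mathcal F$ is the model class, $\rho$ is its Hellinger approximation error, and $G$ is the scale of the policy score. We then show that, up to logarithms, the minimax number of real episodes needed to reach an $\epsilon$-stationary policy is

$$\frac{G^2}{\epsilon^2}\min\Big\{\Big(1+\frac{G\rho}{\epsilon}\Big)\log|\mathcal F|,\ \frac G\epsilon\Big\}.$$

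Finally, we prove a threshold for models accessed through polynomially many simulator calls. Error below a constant times $\epsilon/G$ makes real data unnecessary. Error larger by a polylogarithmic factor makes the model nearly useless in the worst case.

## 1 Introduction

A policy gradient method learns a model in order to save real interaction. RP methods do this by backpropagating through simulated trajectories. The basic statistical question is how many real episodes they need, and how that number depends on the quality of the model class.

Zhang et al. (2023) gave a convergence analysis of these methods. With $b_t$ the gradient bias, $\varepsilon(T)=\sum_t b_t$ and $\delta=\sup\|\theta\|$, their final bound is

$$\min_{t\le T}\mathbb E\|\nabla J(\theta_t)\|^2\le 16\delta\,\varepsilon(T)/\sqrt T+4\varepsilon(T)^2/T+O(1/\sqrt T).\tag{1}$$

Their bounds on bias and variance contain Lipschitz constants raised to multiples of the unroll length. The bias bound also involves a distribution mismatch coefficient and errors in the derivatives of the model and critic. They leave open how fast these errors decay. Even the decay $b_t\asymp t^{-1/2}$ would not make the right side of (1) tend to zero.

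Without a model, the best general guarantee for reaching gradient norm $\epsilon$ is $O(\epsilon^{-3})$ episodes (Shen et al., 2019; Paczolay et al., 2026). A satisfactory theory of model-based methods should say when they improve on this, and by how much.

We answer both questions up to logarithmic factors. First, we replace (1) by a $1/T$ rate plus the approximation error of the class (Theorem 4.4). The bound includes the cost of learning the model. It contains no Lipschitz constant of the dynamics and no mismatch coefficient. Second, we determine the minimax number of real episodes for every class size and approximation error (Theorem 4.6). These two quantities enter through their product. Third, we show that the error floor in our rate is unavoidable for simulation-based methods, unless they spend nearly the model-free number of episodes (Theorem 4.7).

## 2 Background

**Reinforcement Learning.** Consider a discounted MDP with unknown transition kernel $f$, known initial distribution $\zeta$, and known reward $|r(s,a)|\le1$. Let $H=1/(1-\gamma)$. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$, which may be all of $\mathbb R^d$.

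An *episode* is a rollout $\tau=(s_0,a_0,\dots,s_K,a_K)$, where $K$ is independent with $\mathbb P(K=k)=(1-\gamma)\gamma^k$. Write $P^g_\theta$ for its law under kernel $g$ and policy $\pi_\theta$, and put $r(\tau)=r(s_K,a_K)$. Then

$$J_g(\theta)=\mathbb E_{P^g_\theta}[r(\tau)]=(1-\gamma)\,\mathbb E\sum_{i\ge0}\gamma^ir(s_i,a_i),\qquad J=J_f.$$

The action value $Q_g^\theta$ has the same normalization. We measure stationarity by

$$\operatorname{st}(\theta)=\operatorname{dist}\big(\nabla J(\theta),N_\Theta(\theta)\big),$$

where $N_\Theta$ is the outward normal cone. At interior points this is $\|\nabla J(\theta)\|$. A point is *$\epsilon$-stationary* if $\operatorname{st}(\theta)\le\epsilon$. Throughout, $c$ and $C$ denote positive absolute constants.

**Score Functions.** We use the bounded and Lipschitz score condition of Zhang et al. (2023), in twice differentiable form.

**Assumption 2.1 (Regular Score).** On a neighborhood of $\Theta$, the density $\pi_\theta(a|s)$ is positive and $C^2$ in $\theta$, with $\|\nabla\log\pi_\theta\|\le B$ and $\|\nabla^2\log\pi_\theta\|\le L_1$.

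This assumption is in force throughout. Let $S=\sum_{i\le K}\nabla\log\pi_\theta(a_i|s_i)$ and $D=SS^\top+\nabla S$. We call $G$ a *score scale* for $g$ if, for all $\theta\in\Theta$ and all vectors $v$,

$$\mathbb E_{P_\theta^g}\|S\|^2\le G^2,\qquad \mathbb E_{P_\theta^g}\|Dv\|^2\le G^4\|v\|^2.$$

**Lemma 2.2 (Smooth Objective).** For every kernel $g$, we have $\nabla J_g=\mathbb E[r(\tau)S]$ and $\nabla^2J_g=\mathbb E[r(\tau)D]$. Hence $J_g$ is $G^2$-smooth for any score scale $G$. One may always take $G^2=4HB^2+2\sqrt H L_1$.

Estimates of this kind are standard; see Yuan et al. (2022).

**Model Classes.** The learner has a finite class $\mathcal F$ of kernels, which need not contain $f$. Let $d_{\rm H}(P,P')=\|\sqrt p-\sqrt{p'}\|_{L^2}$ be the Hellinger distance. We say that $\mathcal F$ has *error at most $\rho$* if some $g^\circ\in\mathcal F$ satisfies

$$\sup_{\theta\in\Theta}d_{\rm H}(P^f_\theta,P^{g^\circ}_\theta)\le\rho.$$

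This is a condition on predictions only. By the chain rule for KL divergence, it holds if the one-step KL error of $g^\circ$, averaged over each policy's discounted visitation measure, is at most $\rho^2/H$.

From now on $G$ is a common score scale for $f$ and all members of $\mathcal F$, and $\bar\epsilon=\epsilon/G$.

## 3 Model-Based RP Policy Gradient with a Weighted Ensemble

### 3.1 Gradient Estimation

Write $a=\pi_\theta(s,\varsigma)$ and $s'=g(s,a,\xi)$, with fresh noise at each step. Each model has a bounded critic $\hat Q_g$, which may be zero.

**Assumption 3.1 (Differentiable Rollouts).** The reward, models and critics are $C^1$ in $(s,a)$, with derivative norms at most $L_r$, $L_{\hat f}$ and $L_{\hat Q}$. The map $\pi_\theta(s,\varsigma)$ is $C^1$ in $(s,\theta)$, with partial derivative norms at most $L_\pi$ and $L_\theta$.

No smoothness of the true kernel is needed. Fix an unroll length $h\ge0$ and probability weights $w$ on $\mathcal F$.

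**The RP Estimator.** Draw $g\sim w$, and draw $k\ge0$ with probability $(1-\gamma^{h+1})\gamma^{k(h+1)}$. Simulate $k(h+1)$ steps from $\zeta$ in $g$, and treat the resulting state $\hat s_0$ as a constant. Continue for $h$ steps and compute the pathwise derivative

$$Z=\frac1{1-\gamma^{h+1}}\nabla_\theta\Big[(1-\gamma)\sum_{i<h}\gamma^ir(\hat s_i,\hat a_i)+\gamma^h\hat Q_g(\hat s_h,\hat a_h)\Big].\tag{2}$$

The *plain* estimator $\bar Z$ averages $N$ independent copies of $Z$. Up to normalization, this is the RP-DP estimator of Zhang et al. (2023) with a different start distribution. The windows now tile the time axis, as in Xu et al. (2022), so each action receives its correct weight.

**The Guarded Estimator.** Let $\bar Y$ average the likelihood ratio (LR) gradient $r(\tau)S$ over $N$ simulated episodes, each with a fresh $g\sim w$. The *guarded* estimator is the projection of $\bar Z$ onto the ball of radius $G/\sqrt N$ around $\bar Y$. If Assumption 3.1 fails, use $\bar Y$ itself; the guarantees below for the guarded estimator are unchanged.

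### 3.2 Algorithmic Framework

> **Algorithm 1.** Choose $\theta_1\in\Theta$, uniform weights $w_1$, and $\eta=1/(2G^2)$. For $t=1,\dots,T$:
>
> 1. Fit the critics in any way, using simulated data.
> 2. Compute the plain or guarded estimator $\hat\nabla_t$ at $(\theta_t,w_t)$.
> 3. Run one real episode $\tau_t$ with $\pi_{\theta_t}$, and update the weights by (3).
> 4. Set $\theta_{t+1}=\Pi_\Theta(\theta_t+\eta\hat\nabla_t)$.

**Model Update.** Let $\bar P_t=\sum_gw_t(g)P^g_{\theta_t}$. Take nonnegative versions of $\mathsf L_g=dP^g_{\theta_t}/d\bar P_t$ with $\sum_gw_t(g)\mathsf L_g=1$ everywhere. The policy factors cancel in these ratios. We use the Soft-Bayes rule of Orseau et al. (2017):

$$w_{t+1}(g)=w_t(g)\,\frac{1+\mathsf L_g(\tau_t)}2.\tag{3}$$

## 4 Main Results

All proofs are in Appendix A. We begin with an ascent inequality that also allows clipped steps.

**Proposition 4.1 (Progress Toward Stationarity).** Let $\theta\in\Theta$, $y\in\mathbb R^d$ and $\epsilon\in(0,\infty]$. Put $\Delta=(\Pi_\Theta(\theta+\eta y)-\theta)/\eta$ and

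$$\theta^+=\theta+\eta\min\{1,\epsilon/\|\Delta\|\}\,\Delta.\tag{4}$$

Then

$$\min\{\operatorname{st}(\theta^+)^2,\epsilon^2\}\le12G^2\big(J(\theta^+)-J(\theta)\big)+10\|y-\nabla J(\theta)\|^2.$$

Let $\bar J_t=\sum_gw_t(g)J_g$. We split the gradient error into a simulation error and a model bias:

$$v_t=\mathbb E\|\hat\nabla_t-\nabla\bar J_t(\theta_t)\|^2,\qquad b_t=\|\nabla\bar J_t(\theta_t)-\nabla J(\theta_t)\|.$$

**Proposition 4.2 (Simulation Error).** The guarded estimator has $v_t\le4G^2/N$ for every $h$ and all critics. Under Assumption 3.1, the plain estimator has

$$v_t\le\frac{1}{(1-\gamma^{h+1})^2}\Big[\frac{L_\theta^2(L_r+\gamma^hL_{\hat Q})^2}{N}\Big(\sum_{j=0}^hL_c^j\Big)^2+\gamma^{2h}(h+1)B^2\epsilon_{v,t}^2\Big],$$

where $L_c=L_{\hat f}\sqrt{1+L_\pi^2}$ and $\epsilon_{v,t}^2=\mathbb E[(\hat Q_g-Q_g^{\theta_t})^2(\hat s_h,\hat a_h)]$.

The guarded bound is elementary and comes from the LR component. For either estimator, $v_t$ can be made arbitrarily small without real data. For the plain one, take zero critics, then $h$ large, then $N$ large. Real data are needed only to control the bias.

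**Proposition 4.3 (Accumulated Gradient Bias).** If $\mathcal F$ has error at most $\rho$, then

$$\sum_{t=1}^T\mathbb E\,b_t^2\le20G^2\big(\log|\mathcal F|+10T\rho^2\big).$$

**Theorem 4.4 (Convergence Rate).** If $\mathcal F$ has error at most $\rho$, Algorithm 1 satisfies

$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{st}(\theta_{t+1})^2\le G^2\Big(\frac{24+400\log|\mathcal F|}T+4000\rho^2\Big)+\frac{20}T\sum_{t=1}^Tv_t.$$

With the guarded estimator and $N=T$, the last term is at most $80G^2/T$.

The algorithm does not need to know $\rho$, and no exploration or coverage condition is assumed. When $\rho\le\bar\epsilon/200$, a uniformly chosen iterate is $\epsilon$-stationary with probability at least $2/3$ after $O(\bar\epsilon^{-2}\log(2|\mathcal F|))$ real episodes.

Infinite classes are handled by covering. Suppose $f$ lies in a class with $\rho$-covers of size $(C/\rho)^p$ in the metric above. Taking $\rho=T^{-1/2}$ gives the rate $O(G^2p\log T/T)$.

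The factor $G^2$ is linear in the horizon, and this is necessary.

**Proposition 4.5 (Horizon Dependence).** Let $\gamma\ge1/2$ and $\epsilon\le cB\sqrt H$. There is a problem with $L_1=B^2$, $|\mathcal F|=2$ and $\rho=0$ in which finding an $\epsilon$-stationary point with probability $2/3$ requires $cHB^2/\epsilon^2$ real episodes.

We next allow arbitrary model error. Fix $\gamma\in[1/2,1)$. A *problem* specifies everything except $f$, including the policy class and at most $F$ models with score scale $G$. Let $n^*(\epsilon,G,F,\rho)$ be the least $n$ with the following property. For every problem, some learner using $n$ real episodes returns an $\epsilon$-stationary point with probability at least $2/3$, whenever $f$ has score scale $G$ and the class has error at most $\rho$. The learner has unlimited computation, observes whole trajectories, and may choose actions and stopping times freely.

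**Theorem 4.6 (Minimax Sample Complexity).** Let $F\ge2$, $\rho\ge0$ and $\bar\epsilon\le c$. Put

$$\Psi=\bar\epsilon^{-2}\min\big\{(1+\rho/\bar\epsilon)\log F,\ 1/\bar\epsilon\big\}.$$

Then

$$\frac{c\,\Psi}{\log^9(1/\bar\epsilon)}\le n^*(\epsilon,G,F,\rho)\le C\,\Psi.$$

Thus Algorithm 1 is optimal up to logarithms when $\rho\le\bar\epsilon/200$ and $\log F\le1/\bar\epsilon$. For larger $\rho$ one might expect the additive cost $\bar\epsilon^{-2}\log F+\rho\bar\epsilon^{-3}$, obtained by first selecting a model and then correcting it. The theorem rules this out. For example, with $\log F=\bar\epsilon^{-1/3}$ and $\rho=\bar\epsilon^{2/3}$, the true cost is $\tilde\Theta(\bar\epsilon^{-8/3})$. The additive formula gives $\bar\epsilon^{-7/3}$, and the model-free bound is $\bar\epsilon^{-3}$.

**A Restart Method.** The upper bound uses the models to choose starting points and real gradients to ascend from them. Put $q=\lceil1/\bar\epsilon\rceil$ and $\beta=2\rho+\bar\epsilon$. Let $m$ be the least multiple of $q$ with $m\ge600\beta/\bar\epsilon^2$.

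> **Algorithm 2.** Give every model weight 1. Repeat for $n_r=\lceil50\log(2|\mathcal F|)\rceil$ rounds:
>
> 1. Let $\mu(\theta)$ be the lower weighted median of the values $J_g(\theta)$. Choose $\theta_0$ with $\mu(\theta_0)\ge\sup_\Theta\mu-\beta$.
> 2. Take $m$ steps (4), with directions $y_0,\dots,y_{m-1}$. If $q$ divides $k$, let $y_k$ average $r(\tau)S$ over $125q^2$ real episodes at $\theta_k$. Otherwise, add to $y_{k-1}$ the average of $r(\tau)D\,(\theta_k-\theta_{k-1})$ over $125q$ real episodes. Each of these is run, and its $D$ evaluated, at an independent uniform point of $[\theta_{k-1},\theta_k]$.
> 3. Estimate $J(\theta_0)$ and $J(\theta_m)$ from $125q^2$ real episodes each. Halve the weight of every model that differs from either estimate by more than $\beta$.
>
> Return a uniformly chosen iterate among $\theta_1,\dots,\theta_m$ of all rounds.

Step 1 requires global planning in the models. The last theorem shows that polynomially many rollouts cannot replace it.

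**Theorem 4.7 (Threshold for Simulation-Based Methods).** Suppose the learner has one model $g$ with error at most $\rho$, available only through $N_{\rm sim}\ge1$ adaptive queries. Each query returns the law $g(\cdot|s,a)$ at a chosen pair $(s,a)$. Let $\ell=\lceil10\log_2(N_{\rm sim}/\bar\epsilon)\rceil$. If $\bar\epsilon\le c$ and $C\ell^{5/2}\bar\epsilon\le\rho\le1$, then in the worst case the learner needs

$$c\,\bar\epsilon^{-3}/\ell^8$$

real episodes to find an $\epsilon$-stationary point with probability $2/3$. This remains true under Assumption 3.1 when queries also return model derivatives.

In contrast, if $\rho\le\bar\epsilon/200$, Algorithm 1 with $\mathcal F=\{g\}$ succeeds with $O(\bar\epsilon^{-4})$ simulated rollouts. It needs no real episodes, since its one weight never changes.

## 5 Related Work

**Model-Based Policy Gradients.** The closest work is Zhang et al. (2023). Algorithm 1 follows their template and changes the model update, the start distribution and the safeguards. They measure errors in derivatives and we measure errors in predictions, so the two bias bounds are not comparable term by term.

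Bounds on gradient bias in terms of KL model error are due to D'Oro et al. (2020) and Abachi et al. (2020). The former also analyze one iteration with finite data. Online learning of models appears in Ross and Bagnell (2012) and Cheng et al. (2019), and online Hellinger estimation is surveyed by Foster and Rakhlin (2023). The robustness argument in Proposition 4.3 is in the spirit of Baraud and Birgé (2020). Woodworth et al. (2023) study optimization with a proxy objective under Hessian similarity. We know of no earlier characterization of the joint dependence on $\mathcal F$, $\rho$ and $\epsilon$.

**Variance Reduction and Lower Bounds.** Step 2 of Algorithm 2 is the Hessian-aided method of Shen et al. (2019), with short steps as in Fang et al. (2018). Step 3 adapts weighted majority (Littlestone and Warmuth, 1994). Paczolay et al. (2026) obtain $O(\epsilon^{-3})$ with first-order updates, and prove lower bounds in an oracle model that hides states and actions. Cesani et al. (2026) obtain nearly optimal rates under gradient domination, which we do not assume. The $\bar\epsilon^{-3}$ cap in Theorem 4.6 is the familiar model-free rate; our contribution is the range below it.

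Our lower bound borrows the idea of a chain that must be discovered in order from Carmon et al. (2020) and Arjevani et al. (2023). Its prefix payoff is the LeadingOnes function from evolutionary computation.

**Combining RP and LR Gradients.** Using scores to control unstable pathwise derivatives is established practice; see Parmas et al. (2018), Suh et al. (2022) and Ni (2025). Our guard is a simple instance of that idea.

## 6 Conclusion & Future Work

We have proved a $1/T$ rate, up to the approximation error, for a model-based RP method that learns its model online. We have also determined, up to logarithms, how much an imperfect model class can reduce the need for real data.

The results are theoretical and have several limits. The weight update takes time proportional to $|\mathcal F|$. Hellinger error suits stochastic dynamics, but does not treat nearby deterministic models as close. Algorithm 2 needs an upper bound on $\rho$. The main lower bound uses a high-dimensional cube for $\Theta$. Closing the logarithmic gap and treating deterministic model classes are natural next steps.

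## Appendix A: Proofs

### A.1 Proof of Lemma 2.2

Condition on $K$. The likelihood ratio between nearby parameters is at most $e^{B(K+1)\|\theta-\theta'\|}$, so we may differentiate twice under the conditional expectation. The derivatives are uniformly $O((K+1)^2)$, so we may then average over $K$. This proves both identities. They give $\|\nabla^2J_g\,v\|\le\mathbb E\|Dv\|\le G^2\|v\|$.

Let $\psi_i=\nabla\log\pi_\theta(a_i|s_i)$ and $S_i=\sum_{j\le i}\psi_j$, with $S_{-1}=0$. Differentiating $\int\pi_\theta=1$ shows that $\psi_i$ and $\psi_i\psi_i^\top+\nabla\psi_i$ have conditional mean zero. Thus $\mathbb E\|S_i\|^2\le(i+1)B^2$ and $\mathbb E\|S\|^2\le HB^2$.

The matrix $D$ is the sum over $i\le K$ of the martingale differences

$$\psi_i\psi_i^\top+\nabla\psi_i+\psi_iS_{i-1}^\top+S_{i-1}\psi_i^\top.$$

Since $\mathbb E[K(K+1)]\le2H^2$, every unit vector $v$ satisfies

$$\mathbb E\|Dv\|^2\le\mathbb E\sum_{i\le K}\big(2(B^2+L_1)^2+8iB^4\big)\le4HL_1^2+12H^2B^4.$$

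This is at most $(4HB^2+2\sqrt HL_1)^2$. ∎

### A.2 Proof of Proposition 4.1

Let $u=(\theta^+-\theta)/\eta$ and $e=\|y-\nabla J(\theta)\|$. The projection satisfies $y-\Delta\in N_\Theta(\theta+\eta\Delta)$. Hence $\langle y,\Delta\rangle\ge\|\Delta\|^2$, and so $\langle y,u\rangle\ge\|u\|^2$. Smoothness gives

$$J(\theta^+)-J(\theta)\ge\eta\big(\tfrac34\|u\|^2-e\|u\|\big)\ge\eta\big(\tfrac12\|u\|^2-e^2\big).$$

That is, $\|u\|^2\le4G^2(J(\theta^+)-J(\theta))+2e^2$.

If the step is clipped, then $\|u\|=\epsilon$. Otherwise $u=\Delta$, and

$$\operatorname{st}(\theta^+)\le\|\nabla J(\theta^+)-y+\Delta\|\le\tfrac32\|u\|+e.$$

In both cases $\min\{\operatorname{st}(\theta^+)^2,\epsilon^2\}\le3\|u\|^2+4e^2$, and the claim follows. ∎

### A.3 Proof of Proposition 4.2

Condition on $\theta_t$, $w_t$ and the critics. By Lemma 2.2, $\bar Y$ is unbiased for $\nabla\bar J_t(\theta_t)$, with mean squared error at most $G^2/N$. The guarded estimator lies within $G/\sqrt N$ of $\bar Y$. This proves the first claim.

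**Step 1: The mean of $Z$.** Let $X$ be the bracket in (2). Given $g$ and $\hat s_0$, the derivative of $\mathbb EX$ can be computed either pathwise or by scores. Therefore $\mathbb E\nabla X=\mathbb E[X\sum_{i=0}^h\psi_i]$, where $\psi_i$ is the score at $(\hat s_i,\hat a_i)$.

Suppose the critic in the right side is replaced by $Q_g^{\theta_t}$. The Bellman equation then gives $\mathbb E[X\psi_i]=\gamma^i\mathbb E[\psi_iQ_g^{\theta_t}(\hat s_i,\hat a_i)]$. Every time index is uniquely of the form $k(h+1)+i$ with $0\le i\le h$. Averaging over $k$ and dividing by $1-\gamma^{h+1}$ thus yields

$$\sum_{j\ge0}\gamma^j\,\mathbb E\big[\nabla\log\pi_{\theta_t}(a_j|s_j)\,Q_g^{\theta_t}(s_j,a_j)\big]=\nabla J_g(\theta_t).$$

Now restore the actual critic. Since $\mathbb E\|\sum_{i\le h}\psi_i\|^2\le(h+1)B^2$, Cauchy–Schwarz bounds the expected squared bias by the second term in the proposition.

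**Step 2: The variance of $Z$.** Let $z_i=\|d(\hat s_i,\hat a_i)/d\theta\|$. The chain rule gives $z_0\le L_\theta$ and $z_i\le L_cz_{i-1}+L_\theta$. Hence

$$\|Z\|\le\frac{L_\theta(L_r+\gamma^hL_{\hat Q})}{1-\gamma^{h+1}}\sum_{j=0}^hL_c^j.$$

The variance of $\bar Z$ is at most the square of this bound divided by $N$. ∎

### A.4 Proofs of Proposition 4.3 and Theorem 4.4

For any vector-valued $X$, factoring $p-p'$ and applying Cauchy–Schwarz gives

$$\|\mathbb E_PX-\mathbb E_{P'}X\|\le d_{\rm H}(P,P')\Big(\sqrt{\mathbb E_P\|X\|^2}+\sqrt{\mathbb E_{P'}\|X\|^2}\Big).\tag{5}$$

Condition on the history before $\tau_t$. Write $P=P^f_{\theta_t}$, $P^\circ=P^{g^\circ}_{\theta_t}$, $M=(P^\circ+\bar P_t)/2$ and $\delta_t=d_{\rm H}(M,\bar P_t)$. Apply (5) to $X=r(\tau)S$, using $P^\circ-\bar P_t=2(M-\bar P_t)$. This gives $b_t\le2G\rho+4G\delta_t$, and so

$$b_t^2\le20G^2(\rho^2+\delta_t^2).\tag{6}$$

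Let $\phi=1-\sqrt{2/(1+\mathsf L_{g^\circ})}$, which takes values in $[-1/2,1)$. By (3),

$$\log\frac{w_{t+1}(g^\circ)}{w_t(g^\circ)}=-2\log(1-\phi(\tau_t))\ge2\phi(\tau_t).$$

Since $dM/d\bar P_t=(1+\mathsf L_{g^\circ})/2$, we have $\mathbb E_M\phi=\delta_t^2/2$ and $\mathbb E_M\phi^2=\delta_t^2$. Jensen's inequality gives $\mathbb E_{\bar P_t}\phi\le0$. From $P^\circ=2M-\bar P_t$ we obtain

$$\mathbb E_{P^\circ}\phi\ge\delta_t^2,\qquad\mathbb E_{P^\circ}\phi^2\le2\delta_t^2.$$

The identity $p-p^\circ=2\sqrt{p^\circ}(\sqrt p-\sqrt{p^\circ})+(\sqrt p-\sqrt{p^\circ})^2$ now yields

$$2\mathbb E_P\phi\ge2\delta_t^2-4\sqrt2\,\delta_t\rho-\rho^2\ge\delta_t^2-9\rho^2.$$

The logarithms telescope to at most $\log|\mathcal F|$. Therefore $\sum_t\mathbb E\delta_t^2\le\log|\mathcal F|+9T\rho^2$. Together with (6), this proves Proposition 4.3.

For Theorem 4.4, sum Proposition 4.1 over $t$ with $\epsilon=\infty$. The increments of $J$ sum to at most 2, and $\mathbb E\|\hat\nabla_t-\nabla J(\theta_t)\|^2\le2v_t+2\mathbb Eb_t^2$. Propositions 4.2 and 4.3 finish the proof. ∎

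### A.5 Proof of Proposition 4.5

Choose an odd $n\in[H,2H]$, so that $\gamma^n\ge1/16$. The actions are $\pm1$, with $\pi_\theta(\pm1)=1/2\pm\theta$ and $|\theta|\le1/(4\sqrt n)$. The state records the time and the sum of the actions.

After $n$ actions, the MDP enters an absorbing state of reward 1 with probability $1/2+\iota\lambda\mathbf 1\{\text{sum}>0\}$. Otherwise it enters an absorbing state of reward 0. All other rewards are zero. The sign $\iota=\pm1$ is unknown, and $\lambda\le1/4$. Differentiating the binomial tail gives

$$\iota J'(\theta)=\gamma^n\lambda\, n\binom{n-1}{(n-1)/2}\Big(\frac14-\theta^2\Big)^{(n-1)/2}\ge c\lambda\sqrt H.$$

The score is bounded by 4 and its derivative by 16. Rescale $\theta$ so that these bounds become $B$ and $B^2$, and take $\lambda=C\epsilon/(B\sqrt H)$. Then $\iota J'>\epsilon$ everywhere, so the only $\epsilon$-stationary point is the endpoint of sign $\iota$.

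Each episode contributes at most $C\lambda^2$ to the KL divergence between the two cases. By Pinsker's inequality, identifying $\iota$ with probability $2/3$ takes $c/\lambda^2$ episodes. ∎

In this example $G^2=6HB^2$ is a score scale. Consequently, for $F\ge2$ and $\bar\epsilon\le c$,

$$n^*(\epsilon,G,F,\rho)\ge c\,\bar\epsilon^{-2}.\tag{7}$$

### A.6 Proof of the Upper Bound in Theorem 4.6

**Step 1: A round with small gain has mostly stationary iterates.** Let $e_k=\|y_k-\nabla J(\theta_k)\|$. By Lemma 2.2, the error between two refreshes is a martingale. Every step has length at most $\epsilon/(2G^2)$, so

$$\mathbb Ee_k^2\le\frac{G^2}{125q^2}+q\cdot\frac{\epsilon^2/4}{125q}\le\frac{\epsilon^2}{100}.$$

Call $J(\theta_m)-J(\theta_0)$ the *gain* of the round. By Proposition 4.1, the fraction of its iterates that are not $\epsilon$-stationary is at most

$$\frac{12\cdot\text{gain}}{m\bar\epsilon^2}+\frac{10}{m\epsilon^2}\sum_{k<m}e_k^2.\tag{8}$$

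The second term has mean at most $0.1$. If the gain is at most $5\beta$, the first term is at most $0.1$.

**Step 2: Few rounds have large gain.** Call a round *accurate* if both value estimates $\hat J_0,\hat J_m$ have error at most $\bar\epsilon$. By Chebyshev's inequality, the number $n_1$ of inaccurate rounds has mean at most $2n_r/125$. By (5), $|J-J_{g^\circ}|\le2\rho$, so accurate rounds do not change the weight of $g^\circ$.

Let $n_2$ count the accurate rounds with gain above $5\beta$. In such a round $\hat J_m-\hat J_0>3\beta$, while $\mu(\theta_m)-\mu(\theta_0)\le\beta$. Hence $\hat J_m>\mu(\theta_m)+\beta$ or $\hat J_0<\mu(\theta_0)-\beta$. In either case, models carrying at least half of the total weight are penalized. Comparing the weight of $g^\circ$ with the total weight gives

$$2^{-n_1}\le|\mathcal F|(3/4)^{n_2},\qquad\text{so}\qquad n_1+n_2\le3.5(\log|\mathcal F|+n_1).$$

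The expected fraction of rounds with gain above $5\beta$ is therefore at most $0.07+0.056$. The output fails with probability at most $0.126+0.2<1/3$.

**Step 3: The episode count.** A round uses at most $250q(m+q)=O(\bar\epsilon^{-2}(1+\rho/\bar\epsilon))$ episodes. This gives the first term in the minimum.

For the second term, run only step 2 of Algorithm 2, once, from any starting point. Take $m$ to be the least multiple of $q$ with $m\ge240/\bar\epsilon^2$. The gain is at most 2, so (8) bounds the failure probability by $0.2$. The cost is $O(\bar\epsilon^{-3})$. ∎

### A.7 A Family of Hard Problems

The construction has $M$ stages. Each stage has a short secret *key*, which opens the next stage, and a long secret *path*, which leads to a hint about the key. An approximate model needs to record only the keys. A learner must nevertheless discover every path. This produces the product in Theorem 4.6.

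Fix positive integers $\ell,M,k$ and a number $\lambda>0$. Put

$$m=k\ell,\qquad W=4m,\qquad\Lambda=4\ell,\qquad\alpha=\frac1{4000\ell}.$$

Assume that $\ell$ exceeds a large absolute constant and that

$$\lambda MW\le1/4,\qquad1/\lambda\le2^{\ell/10}.\tag{9}$$

In particular, $MW\le2^{\ell/10}$ and $MWe^{-\ell}\le\alpha$.

**The policy.** Let $\theta=(x_i,y_i)_{i\le M}$, with $x_i\in[-\Lambda,\Lambda]^m$ and $y_i\in[-\Lambda,\Lambda]^\ell$. The dimension satisfies $d\le MW/2$. Define

$$U(\theta)=2\alpha\sum_{j=1}^d\sqrt{1+\theta_j^2}\in[0,d].$$

An action consists of a bit $\chi$ and, for each stage, a path $u_i$, a hint $z_i$ and a key $\kappa_i$, of lengths $m,\ell,\ell$. All entries start at zero. At the initial state the policy fills them as follows.

1. For $i=1,\dots,M$, draw a key $\kappa_i\in\{\pm1\}^\ell$ with weight $e^{\langle\kappa_i,y_i\rangle}$, or *stop* with weight $e^{(\ell-1/2)\Lambda}$. End this loop at the first stop.
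2. If it stopped at stage $i$, then for $j=1,\dots,m$, draw $u_{ij}=\pm1$ with weight $e^{\pm x_{ij}}$, or stop with weight 1. End this loop at the first stop. Then draw independent signs $z_{ij}$ with $\mathbb P(z_{ij}=1)=1/2+y_{ij}/(4\Lambda)$.
3. Independently, draw $\chi\in\{0,1\}$ with mean $3/4-4\lambda U(\theta)\in[1/4,3/4]$.

The action set is the finite set of possible outcomes. An action determines all the draws that produced it. At other states the policy is uniform. Assumption 2.1 holds by compactness.

**The kernels.** The secret consists of sign vectors $(u_i^*,\kappa_i^*)_{i\le M}$. Let $\operatorname{pre}(u,u^*)$ be the length of the longest common prefix, and define

$$R(a)=\sum_{i=1}^M\mathbf 1\{\kappa_l=\kappa_l^*\ \forall l<i\}\Big[W\mathbf 1\{\kappa_i=\kappa_i^*\}+\operatorname{pre}(u_i,u_i^*)+\mathbf 1\{u_i=u_i^*\}\,\#\{j:z_{ij}=\kappa_{ij}^*\}\Big].$$

From the initial state, which has reward 0, the MDP moves to an absorbing state of reward 1 with probability

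$$1/4+\chi/4+\lambda R(a).$$

Otherwise it moves to an absorbing state of reward 0. Since $0\le R\le MW$, this probability lies in $[1/4,3/4]$. With $\Phi(\theta)=\mathbb E_{\pi_\theta}R(a)$,

$$J=\gamma\big(7/16+\lambda(\Phi-U)\big).\tag{10}$$

The *key model* replaces $R$ by $R^{\rm key}$, which keeps only the first term in each bracket. Then $0\le R-R^{\rm key}\le W/2$.

Bernoulli laws with means $p,p'\in[1/4,3/4]$ have Hellinger distance at most $\sqrt2|p-p'|$. So the key model has error at most $6\lambda\ell k$. When $M=1$, the same bound holds for the model with $R\equiv0$.

**Lemma A.1 (Small Score Scale).** All these kernels have score scale $G_0=C_0\sqrt\ell$, where $C_0\ge1$ is an absolute constant.

*Proof.* Each key draw and each path draw is a softmax in its own block of coordinates. Its feature vector is the drawn key or sign, or zero for a stop. Its score is the centered feature vector. Order the possible draws with keys first and paths next. Let $X_n\le4\ell$ be the squared score norm of draw $n$, and set $X_n=0$ if that draw is not made.

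Consider a most likely outcome other than stop. The remaining non-stop outcomes have total weight at most the stop weight. For a path draw this says $e^{-|x_{ij}|}\le1$. For a key draw it follows from $2^\ell e^{(\ell-1)\Lambda}\le e^{(\ell-1/2)\Lambda}$.

The variance of the feature is at most its mean squared distance from that most likely outcome. Thus

$$\mathbb E[X_n\mid\text{earlier draws}]\le8\ell\,\mathbb P(\text{draw $n$ is made and stops}\mid\text{earlier draws}).$$

At most two stops occur. So the conditional expected sum of all remaining $X_n$ is always at most $16\ell$. For $X=\sum_nX_n$, this gives $\mathbb EX\le16\ell$. Expanding the square gives $\mathbb EX^2\le(4\ell+32\ell)\mathbb EX\le576\ell^2$.

Because the blocks are disjoint, $X$ is the squared norm of the total softmax score. The corresponding log-likelihood Hessian is block diagonal, with norm at most $\ell$.

The hint contributes a score of norm at most $\sqrt\ell/\Lambda$ and a Hessian of norm at most $\Lambda^{-2}$. The mean of $\chi$ has gradient norm at most $8\lambda\alpha\sqrt d\le1$ and Hessian norm at most 1, so its contributions are also $O(1)$. Hence $\mathbb E\|S\|^2\le C\ell$ and $\mathbb E\|D\|^2\le C\ell^2$. ∎

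**Lemma A.2 (Chain Inequality).** Let $q_1,\dots,q_n\in[0,1]$ with $n\le2^{\ell/10}$. Write $\bar q_j=q_1\cdots q_j$ and $\bar q_0=1$. Suppose that whenever $\bar q_{j-1}\ge1/2$,

$$q_j\ge1/12\qquad\text{and}\qquad(1-q_j)\sum_{l=j}^n\bar q_l\le24\alpha.$$

Then $\bar q_n\ge1/2$.

*Proof.* Otherwise, let $t$ be the first index with $\bar q_t<1/2$. Then $\bar q_l\ge1/24$ for $l\le t$, so $1-q_j\le576\alpha/(t-j+1)$ for $j\le t$. It follows that

$$1-\bar q_t\le\sum_{j\le t}(1-q_j)\le576\alpha(1+\log n)\le576\alpha\ell<1/2,$$

a contradiction. ∎

**Lemma A.3 (Stationary Points Reveal the Last Key).** If $\operatorname{dist}(\nabla(\Phi-U)(\theta),N_\Theta(\theta))\le\alpha$, then $\operatorname{sign}(y_M)=\kappa_M^*$.

*Proof.* By flipping coordinates, we may assume that every secret sign is $+1$. For each coordinate $\vartheta<\Lambda$, the hypothesis gives

$$\partial_\vartheta\Phi\le\alpha+\frac{2\alpha\vartheta}{\sqrt{1+\vartheta^2}}\le3\alpha.\tag{11}$$

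The middle expression is negative when $\vartheta<-1$.

**Step 1: Compute the derivatives.** At stage $i$, let $q_i$, $\sigma_i$ and $o_i$ be the probabilities of the correct key, a stop and a wrong key. Let $\varphi(x)=e^x/(e^x+e^{-x}+1)$ and $p_{ij}=\prod_{l\le j}\varphi(x_{il})$. Then $\Phi=\Phi_1$, where $\Phi_{M+1}=0$ and

$$\Phi_i=\sigma_iV_i+q_i(W+\Phi_{i+1}),\qquad V_i=\sum_{j=1}^mp_{ij}+p_{im}\sum_{j=1}^\ell\Big(\frac12+\frac{y_{ij}}{4\Lambda}\Big)\in[0,W/2].$$

Write $\bar q_i=q_1\cdots q_i$. Since $\varphi'/\varphi\ge1-\varphi$,

$$\partial_{x_{ij}}\Phi\ge\bar q_{i-1}\sigma_i\big(1-\varphi(x_{ij})\big)\sum_{l\ge j}p_{il}\ge0.\tag{12}$$

With $\mu_{ij}=(1-\sigma_i)\tanh y_{ij}$, we also have

$$\partial_{y_{ij}}\Phi=\bar q_{i-1}\Big[\frac{\sigma_ip_{im}}{4\Lambda}-\sigma_i\mu_{ij}V_i+q_i(1-\mu_{ij})(W+\Phi_{i+1})\Big].\tag{13}$$

This is nonnegative when $y_{ij}\le0$. By (11), every coordinate of $\theta$ is therefore at least $-1$.

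Each wrong key now has weight at most $e^{(\ell-1)\Lambda+1}$. Comparing with the stop weight gives $o_i\le2^\ell e^{1-\Lambda/2}\le e^{-\ell}$.

Use $\mu_{ij}\le1-\sigma_i=q_i+o_i$ and $V_i\le W/2$ in (13). If some $y_{ij}<\Lambda$, then (11) gives

$$\bar q_{i-1}\sigma_i\Big[\frac{p_{im}}{4\Lambda}+q_i\Big(\frac W2+\Phi_{i+1}\Big)\Big]\le3\alpha+We^{-\ell}\le4\alpha.\tag{14}$$

**Step 2: If $\bar q_{i-1}\ge1/2$ and $\sigma_i\ge1/4$, then $p_{im}\ge1/2$.** We have $\varphi(x_{ij})\ge\varphi(-1)>1/12$. If $x_{ij}<\Lambda$, then (11) and (12) give

$$\big(1-\varphi(x_{ij})\big)\sum_{l\ge j}p_{il}\le24\alpha.$$

If $x_{ij}=\Lambda$, the left side is at most $2me^{-\Lambda}\le24\alpha$. Lemma A.2, applied to the numbers $\varphi(x_{ij})$, proves the claim.

**Step 3: The keys satisfy the chain inequality.** Suppose $\bar q_{i-1}\ge1/2$. If every $y_{ij}$ equals $\Lambda$, then $\sigma_i\le e^{-\Lambda/2}$ and $1-q_i\le2e^{-\ell}$. Both conditions of Lemma A.2 follow.

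Otherwise (14) holds. If $\sigma_i\ge1/4$, Step 2 makes its left side at least $1/(64\Lambda)>4\alpha$, which is impossible. Hence $\sigma_i<1/4$ and $q_i\ge1/2$. The recursion for $\Phi_i$ gives

$$\bar q_i\,(W/2+\Phi_{i+1})\ge\sum_{l\ge i}\bar q_l.$$

By (14) and $1-q_i=\sigma_i+o_i$, we conclude that $(1-q_i)\sum_{l\ge i}\bar q_l\le4\alpha+Me^{-\ell}\le5\alpha$.

Lemma A.2 now gives $q_M\ge\bar q_M\ge1/2$. If some $y_{Mj}\le0$, flipping entry $j$ of the correct key would give a wrong key of probability at least $q_M$. This contradicts $o_M\le e^{-\ell}$. ∎

**Lemma A.4 (The Last Key Is Hard to Find).** Let the secret be uniform, and put $n_0=\lfloor1/(8\lambda^2\ell^2)\rfloor$ and $\bar\nu=M(k+1)$. Suppose a learner uses at most $n_0\bar\nu$ real episodes and at most $2^{\ell/10}$ queries to the key model. Then it outputs $\kappa_M^*$ with probability less than $1/2$.

*Proof.* The only information about the secret in a real episode is one Bernoulli variable of mean $1/4+\chi/4+\lambda R(a)$, for an action $a$ chosen by the learner. A model query reveals $R^{\rm key}(a)$.

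**Step 1: Split the secret into chunks.** Cut $(u_1^*,\kappa_1^*,\dots,u_M^*,\kappa_M^*)$ into $\bar\nu$ consecutive chunks of length $\ell$. An action *hits* a chunk if its corresponding path or key entries all agree with that chunk.

Let $a^{<\nu}$ be $a$ with the entries of chunks $\nu,\nu+1,\dots$ set to zero. When a key is erased, erase its hint too. Put $R_\nu(a)=R(a^{<\nu})$, using the same formula for $R$. The function $R_\nu$ depends only on the secret chunks before $\nu$, and $R_\nu\le R_{\nu+1}\le R$.

If $a$ hits no chunk numbered $\nu$ or higher, then

$$R(a)=R_{\nu+1}(a)\le R_\nu(a)+\ell,\qquad R^{\rm key}(a)=R^{\rm key}(a^{<\nu}).\tag{15}$$

Indeed, the key of the stage containing chunk $\nu$ is missed, so later stages contribute nothing. If $\nu$ is a path chunk, the common prefix ends within or before it, and the hint contributes nothing. If $\nu$ is a key chunk, it contributes only through the hint count, which is at most $\ell$.

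**Step 2: Pass to an ideal experiment.** We may assume that all $n_0\bar\nu$ episodes are used. Divide the interaction into $\bar\nu$ consecutive phases, each containing $n_0$ real episodes. By a *query* we mean a real episode, a model query, or the final guess. The guess is placed in the last phase. There are at most $n_q=3\cdot2^{3\ell/10}$ queries.

Call a query in phase $\nu$ *early* if it hits a chunk numbered $\nu$ or higher. A correct final guess is early.

In the ideal experiment, phase $\nu$ uses the payoff $\min\{R_{\nu+1},R_\nu+\ell\}$ for real episodes and $R^{\rm key}(a^{<\nu})$ for model queries. By (15), the real and ideal experiments can be coupled to agree until an early query is made. It suffices to bound the probability of an early query in the ideal experiment.

**Step 3: Bound each phase.** The ideal transcript through phase $\nu$ is independent of all later chunks. So phase $\nu$ hits one of them with probability at most $n_q\bar\nu2^{-\ell}$.

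For chunk $\nu$ itself, compare with a null experiment in which the real episodes of phase $\nu$ use $R_\nu$ instead. There the transcript through phase $\nu$ is independent of chunk $\nu$. The probability of hitting it is at most $n_q2^{-\ell}$.

Let $\mathsf L$ be the likelihood ratio of the ideal to the null experiment, for the secret and the transcript through phase $\nu$. Only $n_0$ Bernoulli answers have different conditional laws. Their means lie in $[1/4,3/4]$ and differ by at most $\lambda\ell$. Successive conditioning gives

$$\mathbb E_{\rm null}\mathsf L^2\le\big(1+\tfrac{16}3\lambda^2\ell^2\big)^{n_0}\le e.$$

By Cauchy–Schwarz, phase $\nu$ hits chunk $\nu$ with probability at most $\sqrt{e\,n_q2^{-\ell}}$ in the ideal experiment.

Summing over the $\bar\nu\le2^{\ell/10}$ phases bounds the probability of an early query by $3\cdot2^{-\ell/2}+3\cdot2^{-\ell/4}<1/2$. ∎

### A.8 Proofs of the Lower Bounds in Theorems 4.6 and 4.7

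Take $\ell=\lceil10\log_2(N_{\rm sim}/\bar\epsilon)\rceil$, with $N_{\rm sim}=1$ for Theorem 4.6. Put

$$\lambda=2G_0\bar\epsilon/\alpha\asymp\ell^{3/2}\bar\epsilon,\qquad k_0=\lfloor1/(16\lambda\ell)\rfloor.$$

Under the hypotheses of either theorem, $\ell$ is large and $k_0\ge1$. Hence $k_0\asymp1/(\bar\epsilon\ell^{5/2})$. Condition (9) holds whenever $Mk\le k_0$.

Rescale the parameter so that the score scale $G_0$ becomes $G$. In the original coordinates, an $\epsilon$-stationary point then satisfies $\operatorname{st}\le G_0\bar\epsilon\le\gamma\lambda\alpha$. By (10) and Lemma A.3, it reveals the last key. By Lemma A.4, any learner that succeeds with probability $2/3$ for every secret needs more than

$$n_0\bar\nu\ge\frac{c\,Mk}{\bar\epsilon^2\ell^5}\tag{16}$$

real episodes.

**Proof of Theorem 4.6, lower bound.** Let $k_1=\lfloor\rho/(6\lambda\ell)\rfloor$ and $M_1=\lfloor\log_2F/(2\ell)\rfloor$. If both are zero, then $\Psi\le C\ell^{7/2}\bar\epsilon^{-2}$, and (7) suffices. Otherwise set

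$$k=\min\{\max(k_1,1),k_0\},\qquad M=\min\{\max(M_1,1),\lfloor k_0/k\rfloor\}.$$

Choose the model class as follows.

- If $k_1,M_1\ge1$, use all $2^{M\ell}$ key models.
- If $k_1=0$, then $k=1$. Use all $2^{2M\ell}$ true kernels.
- If $M_1=0$, then $M=1$. Use the single model with $R\equiv0$.

In each case the class does not depend on the secret, has at most $F$ members, and has error at most $\rho$. Moreover,

$$Mk\ge\tfrac12\min\{\max(M_1,1)\max(k_1,1),\,k_0\}\ge c\,\ell^{-7/2}\min\{(1+\rho/\bar\epsilon)\log F,\,1/\bar\epsilon\}.$$

Substituting into (16) gives $n^*\ge c\Psi/\ell^9$. ∎

**Proof of Theorem 4.7.** Take $k=1$ and $M=k_0$. Let the simulator be the key model of the true secret. Its error is at most $6\lambda\ell\le\rho$. Lemma A.4 allows $N_{\rm sim}$ queries to it, so (16) gives the bound $c\bar\epsilon^{-3}/\ell^8$.

It remains to make the instance differentiable. Number the actions $1,\dots,n_a$, and use the action interval $[0,n_a+1]$. At the initial state, the policy plays uniformly with probability $1/2$. Otherwise it plays its old action plus noise with a smooth density supported in $[-1/8,1/8]$. At other states it plays uniformly.

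Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1/8,1/8]$, and supported in $[-1/4,1/4]$. At action $x$, draw a Bernoulli variable of mean

$$\frac14+\sum_a\omega(x-a)\Big(\frac{\chi(a)}4+\lambda R(a)\Big).$$

The next state $s\in[0,1]$ has density $1/2+s$ on success and $3/2-s$ on failure. It is absorbing, with reward $s$. Place the initial state at $-1$, and transform the key model in the same way.

The random actions and transitions now have smooth positive densities on compact intervals. Their quantile functions therefore give reparameterizations satisfying Assumption 3.1. The new $S$ and $D$ are conditional expectations of the old ones, so the score scale does not increase. The Hellinger bound is preserved by data processing.

Every real episode, and every model query with its derivatives, can be simulated from one query of the same kind at the nearest old action. Finally, the nonconstant part of $J$ is divided by 12. Multiplying $\lambda$ by 12 restores the argument above and changes only the constants. ∎
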